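# A sharp threshold for the graph-theoretic generalization of Dudley's packing lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a set of words over the vertices of an $r$-vertex graph, any two of which are adjacent in at least an $\varepsilon$ fraction of the coordinates, and suppose that it has no projected cube of dimension $d+1$. We show that there are at most $r^{Cd}$ words if $\varepsilon>1-1/q$ and the graph has no induced copy of some complete $(q+1)$-partite graph. The constant $C$ depends only on $\varepsilon$ and the excluded graph. For fixed $\varepsilon<1-1/q$ and large $r$, balanced complete $q$-partite graphs admit $2^{d(\log r)^{1+c}}$ words, where $c>0$ is absolute. This locates the threshold for a polynomial packing bound in every hereditary class of graphs. For unrestricted graphs and any fixed $\varepsilon<1$, we raise the exponent $1+c$ to $1.37$. As an application, the Cesa-Bianchi–Haussler $L_1$ packing bound for metric-valued functions cannot be made polynomial in the size of the range, even in dimension one and at a fixed scale.

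*Keywords:* Packing number; Natarajan dimension; Turán density; Simultaneous messages

## 1. Definitions and statement of the main results

Let $G=\langle V,E\rangle$ be a finite, undirected, irreflexive graph, and write $v\sim w$ for $\{v,w\}\in E$. Following Cesa-Bianchi and Haussler [9], a *$d$-P-cube* of a set $F\subseteq V^n$ consists of $d$ distinct coordinates and one edge for each of them, such that the projection of $F$ onto these coordinates contains the product of the edges. Let $\dim F$ be the largest $d$ for which $F$ has a $d$-P-cube. We call $F$ an *$\varepsilon$-clique* if any two distinct $f,g\in F$ satisfy $f_i\sim g_i$ for at least $\varepsilon n$ coordinates $i$. Define

$$M(G,d,\varepsilon)=\sup\{|F| : n\geqslant1,\ F\subseteq V^n \text{ is an $\varepsilon$-clique},\ \dim F\leqslant d\}.$$

Finally, $K_q(t)$ is the complete $q$-partite graph with $t$ vertices in each part, logarithms are to base 2, and $H$ is the binary entropy function.

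**Theorem 1.1.** *Let $q,t\geqslant1$ and $1-1/q<\varepsilon\leqslant1$. There is a constant $C=C(q,t,\varepsilon)$ such that every graph $G$ with $r\geqslant2$ vertices and no induced $K_{q+1}(t)$ satisfies*

$$M(G,d,\varepsilon)\leqslant r^{Cd}\qquad\text{for all } d\geqslant1.$$

**Theorem 1.2.** *Let $c=10^{-6}$, $q\geqslant2$ and $0<\varepsilon<1-1/q$. For $r\geqslant r_0(q,\varepsilon)$, the balanced complete $q$-partite graph $G$ on $r$ vertices satisfies*

$$\log M(G,d,\varepsilon)\geqslant d(\log r)^{1+c}\qquad\text{for all } d\geqslant1.$$

**Theorem 1.3.** *Let $0<\varepsilon<1$. For $r\geqslant r_0(\varepsilon)$, some graph $G$ on $r$ vertices satisfies*

$$\log M(G,d,\varepsilon)\geqslant d(\log r)^{1.37}\qquad\text{for all } d\geqslant1.$$

These results are proven in Sections 3, 4 and 5.

## 2. Related results and a corollary

When $G$ is a single edge, $\dim F$ is the Vapnik–Chervonenkis dimension. Dudley's lemma [11], in the sharp form due to Haussler [14], then gives $M(G,d,\varepsilon)\leqslant(C/\varepsilon)^d$. When $G$ is complete, $\dim F$ is the Natarajan dimension. The counting bounds of [15, 18], applied to a random sample of coordinates, give $M(G,d,\varepsilon)\leqslant(r/\varepsilon)^{Cd}$. A sharp count in terms of a different multiclass dimension appears in [13].

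For an arbitrary graph, the proof of [9, Theorem 4.2] yields only

$$\log M(G,d,\varepsilon)=O\big(d\log^2(dr/\varepsilon)\big).\tag{1}$$

The squared logarithm is inherited from the argument of [2] for real-valued functions. In that setting, Mendelson and Vershynin [17] removed it from the $L_1$ and $L_2$ bounds in terms of the fat-shattering dimension, and the optimal scales are studied in [1, 4]. It is natural to expect that, for fixed $\varepsilon$, the square can also be removed from (1). We know of no earlier example to the contrary. Theorems 1.1 and 1.2 say when it can be removed.

A class $\mathscr G$ of graphs is *hereditary* if it is closed under taking induced subgraphs. Let $\varepsilon(\mathscr G)$ be the supremum of $1-1/q$ over those $q$ for which $\mathscr G$ contains $K_q(t)$ for every $t$. If there is no such $q$, let $\varepsilon(\mathscr G)=0$.

**Corollary 2.1.** *Let $\mathscr G$ be hereditary and $0<\varepsilon<1$.*

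(i) *If $\varepsilon>\varepsilon(\mathscr G)$, there is a constant $C$ such that $M(G,d,\varepsilon)\leqslant r^{Cd}$ for all $d\geqslant1$ and all $G\in\mathscr G$ with $r\geqslant2$ vertices.*

(ii) *If $\varepsilon<\varepsilon(\mathscr G)$, then for every large $r$ some $G\in\mathscr G$ with $r$ vertices has $\log M(G,d,\varepsilon)\geqslant d(\log r)^{1+c}$ for all $d\geqslant1$.*

For example, the polynomial bound holds at every $\varepsilon$ for chordal graphs and for claw-free graphs. For $K_{q+1}$-free graphs the threshold is the Turán density $1-1/q$.

The bipartite case has a simple reading. If $r$ labels are merged into two groups, the VC dimension of the resulting class is at most $O(\log r)$ times the original Natarajan dimension [8]. Suppose instead that only pairs of labels from different groups count as witnesses of shattering. For fixed $r$ the ratio is still bounded; compare the splitting lemma of Kerr and Li [16]. Our construction shows that it is no longer $O(\log r)$.

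The lower bounds draw on communication complexity. We use the splitting of polynomials from the protocols for the generalized addressing function, due to Babai, Gál, Kimmel and Lokam [7] and to Ambainis and Lokam [6]. Theorem 1.2 also uses the coordinate-swapping construction of induced matchings of Alon, Moitra and Sudakov [5].

## 3. Proof of Theorem 1.1

We partition $F$ repeatedly and keep, for each part and each coordinate, a short list of vertices. One kind of refinement makes edges that meet the lists rare. If many edges remain, a second kind makes the lists capture more of the probability.

The first lemma is a form of the count of shattered sets due to Pajor [19]; see [10] for a related count. Given graphs $G_1,\dots,G_m$ on $V$ and a set $F\subseteq V^m$, let $s(F)$ be the number of P-cubes of $F$ whose edge at each coordinate $j$ that they use belongs to $G_j$. We include one empty cube when $F\neq\emptyset$. Passing to a subset or deleting a coordinate does not increase $s$. Write $F_v=\{(f_2,\dots,f_m): f\in F,\ f_1=v\}$.

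**Lemma 3.1.** (a) *If $\{v,w\}$ is an edge of $G_1$, then $s(F_v)+s(F_w)\leqslant s(F)$.*

(b) *Let $A\geqslant1$. If $F\subseteq W_1\times\dots\times W_m$ and each $G_j[W_j]$ has independence number at most $A$, then $|F|\leqslant A^ms(F)$.*

**Proof.** For a cube $Q$ counted by some $s(F_v)$, let $U_Q$ be the set of all such $v$, and let $e_Q$ be the number of edges of $G_1$ inside $U_Q$. Then $Q$ and its products with these edges are cubes of $F$. Hence $s(F)\geqslant\sum_Q(1+e_Q)$, which gives (a).

Deleting one end of each edge leaves an independent set, so $|U_Q|\leqslant A+e_Q\leqslant A(1+e_Q)$. Thus $\sum_vs(F_v)\leqslant As(F)$, and (b) follows by induction on $m$. □

In the rest of this section $F\subseteq V^n$ is nonempty and $\dim F\leqslant d$. Given a partition of $F$, we draw $f$ uniformly from $F$, then $g$ uniformly from the part $P$ containing $f$, and independently a uniform coordinate $i$. Given $P$, the words $f$ and $g$ are independent and identically distributed. Restricting $F$ to a sequence of coordinates with repetitions does not raise its dimension, since no cube can use two copies of one coordinate.

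**Lemma 3.2.** *For $h\geqslant1$ and $\eta>0$ there is $C=C(h,\eta)$ with the following property. For any sets $L_1,\dots,L_n\subseteq V$ of size at most $h$, some partition of $F$ into at most $r^{Cd}$ parts satisfies*

$$\Pr\{g_i\in L_i,\ f_i\sim g_i\}\leqslant\eta.$$

**Proof.** Let $C$ be a large integer and $m=2Cd$. Draw independent uniform coordinates $i_1,\dots,i_m$ and a uniform subset $S\subseteq\{1,\dots,m\}$ of size $m/2$. Partition $F$ according to the values at the coordinates $i_j$ with $j\in S$.

The sets $L_i$ are covered by the entries of $h$ words. So it suffices to fix $y\in V^n$ and show that $\pi=\Pr\{g_i=y_i\sim f_i\}$, averaged over the partition, is at most $\eta/h$. Let

$$Z=\{j: g_{i_j}=y_{i_j}\sim f_{i_j}\}.$$

This set avoids $S$, and the coordinates $i_j$ with $j\notin S$ are independent of $(f,g)$. Hence $\mathbf E|Z|=\pi m/2$.

Fix $f$ and $i_1,\dots,i_m$. Call $j$ *active* if $y_{i_j}\sim f_{i_j}$. Let $G_j$ consist of this one edge if $j$ is active, and of no edges otherwise. We use the halving procedure of Alon, Hanneke, Holzman and Moran [3].

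Given any $g\in F$, start with the restriction of $F$ to $i_1,\dots,i_m$ and remove its coordinates from left to right. At an active position $j$, let $F'$ be the current set. Name the two ends $v,w$ of the edge so that $s(F'_v)\leqslant s(F'_w)$, breaking ties by a fixed rule. If $g_{i_j}=v$, then mark $j$, output $v$ and pass to $F'_v$. Otherwise, output $w$ and just delete the coordinate. Inactive coordinates are simply deleted.

The current set always contains the restriction of $g$, so $s\geqslant1$ throughout. Initially $s\leqslant\sum_{a\leqslant d}\binom ma\leqslant2^{mH(1/(2C))}$, and each mark at least halves $s$ by Lemma 3.1(a). So there are at most $mH(1/(2C))$ marks.

Let $Y$ be the set of active positions with output $y_{i_j}$. The marks determine the whole run. Hence, for large $C$, the set $Y$ takes at most $K=2^{mH(H(1/(2C)))}$ values as $g$ ranges over $F$. Moreover $Z\subseteq Y$, and $Y$ contains no position where $g$ agrees with $f$. For the random $g$, therefore, $Y\cap S=\emptyset$.

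A fixed set of size at least $k$ avoids $S$ with probability at most $2^{-k}$. It follows that

$$\mathbf E|Z|\leqslant\sum_{k\geqslant1}\min\{1,K2^{-k}\}\leqslant\log K+2.$$

Thus $\pi\leqslant2H(H(1/(2C)))+2/C$, which tends to zero as $C$ grows. □

**Lemma 3.3.** *For $A\geqslant1$ and $\eta>0$ there are $C=C(A)$ and $h=h(A,\eta)$ with the following property. Suppose that $W_1,\dots,W_n\subseteq V$ induce subgraphs of independence number at most $A$. Then there are a partition of $F$ into at most $r^{Cd}$ parts, and sets $L_i(P)$ of size at most $h$, such that*

$$\Pr\{f_i\in W_i\setminus L_i(P)\}\leqslant\eta.$$

**Proof.** Let $\tilde f_i=f_i$ if $f_i\in W_i$, and $\tilde f_i=*$ otherwise. Put $m=d\lceil8\log r\rceil$ and $b=\log(2+2A)$. On any sequence of $m$ coordinates, the number of cubes of $F$ is at most

$$\sum_{a\leqslant d}\binom ma r^{2a}\leqslant(emr^2/d)^d\leqslant2^m.$$

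Apply Lemma 3.1(b) to each possible set of positions without a star. This shows that $\tilde f$ has at most $(1+A)^m2^m=2^{bm}$ patterns on the sequence.

Take the $m$ coordinates independent and uniform, and apply the chain rule for entropy. For some $j\leqslant m$ and some fixed $i_1,\dots,i_{j-1}$, the conditional entropy of $\tilde f_i$, given $i$ and $\tilde f_{i_1},\dots,\tilde f_{i_{j-1}}$, is at most $b$. Partition $F$ according to these $j-1$ values. There are at most $2^{bm}\leqslant r^{9bd}$ parts.

Let $L_i(P)$ consist of the vertices of $W_i$ whose conditional probability, given $P$ and $i$, is at least $2^{-b/\eta}$. Then $|L_i(P)|\leqslant2^{b/\eta}$. Markov's inequality, applied to minus the logarithm of the conditional probability of $\tilde f_i$, gives the claim. □

The excluded subgraph enters only through the next lemma. Its first step is the supersaturation argument of [12].

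**Lemma 3.4.** *For $q,t\geqslant1$ and $\eta>0$ there are $A\geqslant1$ and $0<\beta\leqslant1$ with the following property. Let $G$ have no induced $K_{q+1}(t)$, and let $p$ be a measure on $V$ of total mass at most one such that*

$$\sum_{(v,w):\,v\sim w}p(v)p(w)\geqslant1-1/q+\eta.\tag{2}$$

*Then some set of measure at least $\beta$ induces a subgraph of independence number at most $A$.*

**Proof.** Let $\kappa_j(W)$ be the product measure of the ordered $j$-tuples of pairwise adjacent vertices in $W$. Put any missing mass on a new isolated vertex, and sample $k=q+\lceil2/\eta\rceil$ vertices independently. If no $q+1$ of them are pairwise adjacent, Turán's theorem bounds the fraction of adjacent pairs by $1-1/q+\eta/2$. So (2) gives $\kappa_{q+1}(V)\geqslant\eta/\big(2\binom k{q+1}\big)$.

We now show, by induction on $j$, that the required set exists whenever $\kappa_j(W)\geqslant\kappa>0$ and $G[W]$ has no induced $K_j(t)$. The constants depend only on $j,t,\kappa$. For $j=1$, take $W$ itself.

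For $j>1$, write $N(v)$ for the neighborhood of $v$ and let

$$W_0=\{v\in W:\kappa_{j-1}(W\cap N(v))\geqslant\kappa/2\}.$$

Then $p(W_0)\geqslant\kappa/2$. We are done unless $W_0$ contains an independent set $I$ of size $a=\lceil4t/\kappa\rceil$. In that case, by averaging over $I$, the pairwise adjacent $(j-1)$-tuples in $W$ that are completely joined to at least $t$ vertices of $I$ have measure at least $\kappa/2-t/a\geqslant\kappa/4$.

Hence some $t$ vertices of $I$ have a common neighborhood $W'$ in $W$ with $\kappa_{j-1}(W')\geqslant\kappa/\big(4\binom at\big)$. The graph $G[W']$ has no induced $K_{j-1}(t)$, so the induction hypothesis applies. □

**Proof of Theorem 1.1.** Let $F$ be an $\varepsilon$-clique, and write $\varepsilon=1-1/q+5\eta$. Take $A,\beta$ from Lemma 3.4, and take $C_2,h$ from Lemma 3.3 with error $\eta\beta/2$. Put $T=\lfloor2/(\eta\beta)\rfloor$, and take $C_1$ from Lemma 3.2 with list size $Th$ and error $\eta$.

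We maintain a partition of $F$ and lists $L_i(P)$. Initially there is one part and the lists are empty. When a part is split, its pieces inherit its lists. Each round has two steps.

*Step* 1. Apply Lemma 3.2 in each part, and stop if there are now more than $\eta|F|$ parts. Otherwise $\Pr\{f=g\}\leqslant\eta$, so $\Pr\{f_i\sim g_i\}\geqslant\varepsilon-\eta$. By the symmetry between $f$ and $g$,

$$\Pr\{f_i\sim g_i \text{ and } f_i,g_i\notin L_i(P)\}\geqslant\varepsilon-3\eta=1-1/q+2\eta.$$

*Step* 2. For each $(P,i)$, restrict the conditional distribution of $f_i$ to $V\setminus L_i(P)$, without normalizing. By Step 1, this measure satisfies (2) with probability at least $\eta$ over $(P,i)$. When it does, let $W_i(P)$ be the set given by Lemma 3.4, with the listed vertices removed. Otherwise let $W_i(P)=\emptyset$. Then $\Pr\{f_i\in W_i(P)\}\geqslant\eta\beta$. Apply Lemma 3.3 in each part, and add the resulting lists to the old ones.

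A completed round increases $\Pr\{f_i\in L_i(P)\}$ by at least $\eta\beta/2$. So at most $T$ rounds are completed, and no list ever has more than $Th$ entries. When the process stops,

$$\eta|F|<r^{(T+1)(C_1+C_2)d},$$

and the theorem follows. □

## 4. Proof of Theorem 1.2

Both constructions exclude cubes by the same observation. For elements of any field, taking an alternating sum shows that

$$\xi_a\zeta_b=A_a+B_b\ \text{ for all } a,b\in\{0,1\}\quad\Longrightarrow\quad(\xi_0-\xi_1)(\zeta_0-\zeta_1)=0.\tag{3}$$

This is the familiar reason why the correlations of Popescu and Rohrlich [20] have no local model.

Both also use the following *splitting* from [7]. Let $P(u,v)$ be a multilinear polynomial of degree at most $2\beta m$ in $u,v\in\{0,1\}^m$, where $\beta\leqslant1/2$. Collect in $P'$ the monomials of degree at most $\beta m$ in $v$, and put $P''=P-P'$. Then $P''$ has degree at most $\beta m$ in $u$. So each of $P'(u,\cdot)$ and $P''(\cdot,v)$ is described by at most $2^{H(\beta)m}$ coefficients, and these depend linearly on $P$.

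**Lemma 4.1.** *Let $m$ be even and sufficiently large. Let $\Omega\subseteq\{0,1\}^m$ be the set of vectors of weight $m/2$, and let $n=|\Omega|$. For any field $\mathbb F$ there are an integer $\ell\leqslant n^{1-2c}$, maps $\lambda_u:\mathbb F^\Omega\to\mathbb F^\ell$, and functions $A_{uv},B_{uv}:\mathbb F^\ell\to\mathbb F$ such that*

$$x_ux_v=A_{uv}(\lambda_u(x))+B_{uv}(\lambda_v(x))\qquad\text{for all } u,v\in\Omega,\ x\in\mathbb F^\Omega.$$

**Proof.** Put $\eta=10^{-3}$ and $b=\lceil8\eta m\rceil$, and write $\partial$ for Hamming distance. Call $(u,v)\in\Omega^2$ *typical* if $|\partial(u,v)-m/2|\leqslant\eta m$ and $u,v$ differ in more than $2\eta m$ of the first $b$ places. By Hoeffding's inequality, each $u$ has at most $3\cdot2^me^{-2\eta^2m}$ atypical partners. One of them is $u$ itself.

Choose a coloring $\chi$ of $\Omega$ in which distinct points of the same color agree in the first $b$ places and are at distance more than $2\eta m$. A greedy coloring needs at most $2^{b+H(2\eta)m}$ colors. For a color $k$ and $w\in\{0,1,2\}^m$, define

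$$Q_k(w)=\sum_{\substack{u',v'\in\Omega:\ u'+v'=w\\ \chi(u')=k}}x_{u'}x_{v'},$$

where vectors are added over the integers.

Let $(u,v)$ be typical. One term of $Q_{\chi(u)}(u+v)$ is $x_ux_v$. We claim that in every other term, both $u'$ and $v'$ are atypical partners of $u$. The equation $u'+v'=u+v$ gives

$$\partial(u,v')=\partial(u',v),\qquad\partial(u,u')+\partial(u,v')=\partial(u,v).$$

The coloring gives $\partial(u,u')>2\eta m$. It also gives $\partial(u',v)>2\eta m$, because $u'$ and $u$ share their first $b$ entries. So both $\partial(u,u')$ and $\partial(u,v')$ are less than $(1/2-\eta)m$, as claimed.

Next we represent $Q_k$ by a polynomial of low degree. For bits $\sigma,\tau$, put

$$p_1=1,\qquad p_0=1-\sigma-\tau,\qquad p_2=\sigma\tau.$$

These are functions of the integer $\sigma+\tau$. In the order $1\prec0\prec2$, the function $p_a$ equals one at $a$ and vanishes below $a$. Hence $p_w(u,v)=\prod_jp_{w_j}(u_j,v_j)$ equals one when $u+v=w$, and vanishes unless $u+v\succeq w$ in every place.

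Let $\Sigma$ be the set of sums of typical pairs. By triangularity, the polynomials $p_w$ with $w\in\Sigma$ span all functions on $\Sigma$. Each $w\in\Sigma$ has equally many zeros and twos, at most $(1/4+\eta/2)m$ of each. So there is a multilinear polynomial $P_k$, depending on $x$ and of degree at most $(3/4+2\eta)m$, with $P_k(u,v)=Q_k(u+v)$ on all typical pairs.

Let $\lambda_u(x)$ list the values $x_v$ at the atypical partners of $u$, together with the coefficients of $P_k'(u,\cdot)$ and $P_k''(\cdot,u)$ for every color $k$. If $(u,v)$ is atypical, $\lambda_u(x)$ determines $x_ux_v$. If it is typical and $k=\chi(u)$, then

$$x_ux_v=P_k'(u,v)-\big(\text{the other terms of } Q_k(u+v)\big)+P_k''(u,v).$$

Here $\lambda_u(x)$ determines the first two expressions on the right, and $\lambda_v(x)$ determines the last.

The length of $\lambda_u(x)$ is at most

$$3\cdot2^me^{-2\eta^2m}+2\cdot2^{b+H(2\eta)m+H(3/8+\eta)m}.$$

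We have $2\eta^2\log e>2c$, $\ 8\eta+H(2\eta)+H(3/8+\eta)<0.99$ and $n\geqslant2^m/(m+1)$. So the length is at most $n^{1-2c}$ for large $m$. □

**Proof of Theorem 1.2.** Fix a finite field $\mathbb F$ and a subset $\Gamma\subseteq\mathbb F$ of size $q$. Take the largest $n$ as in Lemma 4.1 for which $q|\mathbb F|^{n^{1-2c}}\leqslant r$. Consecutive values of $n$ differ by a factor of at most four, so $n\geqslant c_q(\log r)^{1+2c}$ for some $c_q>0$.

Identify $\Gamma\times\mathbb F^\ell$ with a set of vertices of $G$, so that adjacency means having different first entries. Let $F_0$ consist of the words

$$\big(x_u,\lambda_u(x)\big)_{u\in\Omega},\qquad x\in\Gamma^\Omega.$$

Suppose that $F_0$ has a 2-P-cube on coordinates $u,v$. Its two edges have first entries $\xi_0\neq\xi_1$ and $\zeta_0\neq\zeta_1$. Applying Lemma 4.1 to the four words that realize the cube, we contradict (3). Thus $\dim F_0\leqslant1$.

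A cube of the Cartesian power $F_0^d$ uses at most one coordinate from each factor, so $\dim F_0^d\leqslant d$. The first entries of the words in $F_0^d$ run through all of $\Gamma^{nd}$. By greedy selection and Hoeffding's inequality, $\Gamma^{nd}$ contains a code of relative distance at least $\varepsilon$ and size at least $\exp\big(2(1-1/q-\varepsilon)^2nd\big)$. The corresponding words form an $\varepsilon$-clique, which has the required size when $r$ is large. □

## 5. Proof of Theorem 1.3

Let $U=\{0,1\}^m$ and $N=2^m$, and let $\oplus$ denote addition modulo two. An *addressing scheme of length $\ell$* over a field $\mathbb F$ consists of linear maps $A_u,B_v:\mathbb F^U\to\mathbb F^\ell$ and $\varphi_{uv},\psi_{uv}:\mathbb F^\ell\to\mathbb F$ such that

$$z_{u\oplus v}=\varphi_{uv}(A_uz)+\psi_{uv}(B_vz)\qquad\text{for all } u,v\in U,\ z\in\mathbb F^U.\tag{4}$$

This is a linear simultaneous-message protocol for the generalized addressing function. The next lemma is the protocol of [6, 7]. We give a proof because we need it in odd characteristic.

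**Lemma 5.1.** *For large $m$, every field admits an addressing scheme of length at most $N^{0.729}$.*

**Proof.** Let $W\subseteq U$ be the set of vectors of weight $\lfloor0.3m\rfloor$. A random choice shows that $\lceil mN/|W|\rceil$ translates $W\oplus y$ cover $U$. For each of them put

$$P_y(u,v)=\sum_{a\in W}z_{a\oplus y}\prod_{j:\,a_j=1}\big(u_j-(v\oplus y)_j\big).$$

Each $(v\oplus y)_j$ is either $v_j$ or $1-v_j$, so $P_y$ is multilinear of degree at most $0.3m$. If $u\oplus v\in W\oplus y$, exactly one of the products is nonzero. Then $P_y(u,v)=\pm z_{u\oplus v}$, with a sign that does not depend on $z$.

Split each $P_y$ as in Section 4. The total length is $2^{(1-H(0.3)+H(0.15)+o(1))m}$, and $1-H(0.3)+H(0.15)<0.7286$. □

**Lemma 5.2.** *Fix $0<\varepsilon<1$ and a finite field $\mathbb F$ of odd order, and let $N$ be large. If $\mathbb F$ admits an addressing scheme of length $\ell\leqslant N/128$, there is a graph $G$ with $2^{O(\ell\log N)}$ vertices such that $\log M(G,d,\varepsilon)=\Omega(dN)$ for all $d\geqslant1$. The implied constants depend only on $\mathbb F$ and $\varepsilon$.*

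**Proof.** Identity (4) survives an extension of scalars, so we may assume $|\mathbb F|\geqslant2^{512}$. Fix $0<\delta<1$ with $(1-\delta)^2\geqslant\varepsilon$. Choose points $u_{ik},v_{ik}\in U$ independently and uniformly, for $i\leqslant N$ and $k\leqslant m$.

The vertices of $G$ are the tuples $\big(i,(a_k,b_k,\hat a_k,\hat b_k)_{k\leqslant m}\big)$, where $i\leqslant N$ and the other entries lie in $\mathbb F^\ell$. Two vertices, the second written with primes, are adjacent if they have the same $i$ and both of the following conditions hold.

(A) For every $j\leqslant N$, more than half of the indices $k$ satisfy $\varphi_{u_{ik}v_{jk}}(a_k-a_k')\neq0$.

(B) For every $j\leqslant N$, more than half of the indices $k$ satisfy $\psi_{u_{jk}v_{ik}}(b_k-b_k')\neq0$.

Given $z^1,\dots,z^m\in\mathbb F^U$, let $\hat z^k$ be the entrywise square of $z^k$. Form the word of length $N$ whose $i$th letter is

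$$\Big(i,\ \big(A_{u_{ik}}z^k,\ B_{v_{ik}}z^k,\ A_{u_{ik}}\hat z^k,\ B_{v_{ik}}\hat z^k\big)_{k\leqslant m}\Big).$$

Let $F_0$ be the set of all these words.

*The dimension of $F_0$ is at most one.* Suppose that there is a 2-P-cube on coordinates $i,j$. By (A) at $i$ and (B) at $j$, there is a single $k$ with the following property. For $(u,v)=(u_{ik},v_{jk})$, the values $\xi_0,\xi_1$ of $\varphi_{uv}(a_k)$ on the first edge differ, and so do the values $\zeta_0,\zeta_1$ of $\psi_{uv}(b_k)$ on the second edge.

Define $\hat\xi_a,\hat\zeta_b$ in the same way from $\hat a_k,\hat b_k$. Applying (4) to $z^k$ and $\hat z^k$ at each corner of the cube gives

$$(\xi_a+\zeta_b)^2=\hat\xi_a+\hat\zeta_b\qquad(a,b\in\{0,1\}).$$

Since $2\neq0$ in $\mathbb F$, expanding the square contradicts (3).

*Two random words are adjacent in most coordinates.* Generate two words from independent uniform data. The differences $\Delta^1,\dots,\Delta^m$ of their data are uniform in $\mathbb F^U$. Call $\Delta\in\mathbb F^U$ *good* if

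- for each $v$, at most $N/64$ points $u$ have $\varphi_{uv}(A_u\Delta)=0$, and
- for each $u$, at most $N/64$ points $v$ have $\psi_{uv}(B_v\Delta)=0$.

Fix $v$ and a set $S\subseteq U$ with $|S|>N/64$. If $\varphi_{uv}(A_u\Delta)=0$ for all $u\in S$, then by (4) the vector $B_v\Delta$ determines the entries $\Delta_{u\oplus v}$ for $u\in S$. This event therefore has probability at most $|\mathbb F|^{\ell-|S|}\leqslant2^{-4N}$. The same holds with the two roles exchanged. So all the $\Delta^k$ are good except with probability $2mN2^{-3N}$.

Now fix good $\Delta^1,\dots,\Delta^m$ and all the points $v_{jk}$. Over the choice of the $u_{ik}$, condition (A) fails at coordinate $i$ with probability at most $N2^m64^{-m/2}=1/N$, independently for different $i$. So it fails at more than $\delta N/2$ coordinates with probability at most $2^NN^{-\delta N/2}$. Condition (B) is symmetric.

Altogether, the two words are nonadjacent in more than $\delta N$ coordinates with probability at most

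$$2mN2^{-3N}+2^{N+1}N^{-\delta N/2}\leqslant2^{-N}.$$

Fix points $u_{ik},v_{ik}$ for which this bound holds over the data alone.

*Extracting a clique.* As before, $\dim F_0^d\leqslant d$. Draw two words of $F_0^d$, with all blocks independent. They are adjacent in at least $\varepsilon Nd$ coordinates unless the bad event above occurs in more than $\delta d$ blocks. This has probability at most $p=2^{d-\delta Nd}$.

Draw $\lfloor1/p\rfloor$ words and delete one word from each pair that fails. In expectation at least $1/(2p)$ words remain. Hence $\log M(G,d,\varepsilon)\geqslant(\delta N-2)d$. □

**Proof of Theorem 1.3.** Apply the two lemmas over $\mathbb F_3$. Take the largest $N$ for which the graph has at most $r$ vertices, and add isolated vertices as needed. Then $\log r=O(N^{0.729}\log N)$. The theorem follows because $0.729\cdot1.37<1$. □

## 6. Applications

Let $\langle Y,\rho\rangle$ be a totally bounded metric space of diameter $R$, and let $\mathscr F$ be a class of measurable functions from $X$ to $Y$. Fix $\alpha\geqslant2$ and $\gamma>0$. The dimension $\mathrm{DIM}_{\alpha,\gamma}(\mathscr F)$ of [9] is the largest $d$ for which there are points $x_1,\dots,x_d$ and pairs $v_j,w_j\in Y$ with $\rho(v_j,w_j)>\alpha\gamma$ such that the following holds: for every choice of one element from each pair, some $f\in\mathscr F$ is within $\gamma$ of the chosen element at each $x_j$.

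Write $\mathscr M_\delta(\mathscr F)$ for the supremum, over all distributions $P$ on $X$, of the number of functions of $\mathscr F$ at pairwise $L_1(P)$ distance more than $\delta$. Let $V$ be a maximal $\gamma$-separated subset of $Y$, and let $G=\langle V,E\rangle$ join the points at distance more than $\alpha\gamma$. For a class of dimension $d$, Theorem 4.2 of [9] gives

$$\log\mathscr M_{2(\alpha+2)\gamma}(\mathscr F)=O\big(d\log^2(d|E|R/\gamma)\big).\tag{5}$$

Under an exclusion hypothesis on $G$, and at the following scales, one logarithm suffices.

**Theorem 6.1.** *Suppose that $G$ has $r\geqslant2$ vertices and no induced $K_{q+1}(t)$, and let $1-1/q<\varepsilon<1$. If $\mathrm{DIM}_{\alpha,\gamma}(\mathscr F)\leqslant d$, where $d\geqslant1$, then*

$$\mathscr M_{(\alpha+2)\gamma+\varepsilon R}(\mathscr F)\leqslant r^{C(q,t,\varepsilon)d}.$$

In general, one logarithm does not suffice, however large the fixed ratio between the packing scale and $\gamma$.

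**Theorem 6.2.** *Let $\lambda\geqslant\alpha$. For every large $r$ there is an $r$-point metric space $Y$ of diameter $4\lambda\gamma$ such that, for each $d\geqslant1$, some class $\mathscr F$ with values in $Y$ satisfies*

$$\mathrm{DIM}_{\alpha,\gamma}(\mathscr F)\leqslant d\qquad\text{and}\qquad\log\mathscr M_{\lambda\gamma}(\mathscr F)\geqslant d(\log r)^{1+c}.$$

Taking $\lambda=2(\alpha+2)$ and $d=1$ shows that the exponent 2 in (5) cannot be replaced by 1.

Our last application separates prediction from empirical risk minimization. Let $G$ be any graph on $r\geqslant2$ vertices. For a class of $V$-valued functions, let $\dim\mathscr F$ be the largest dimension of a finite restriction. Examples are independent, identically distributed and labeled by a member of $\mathscr F$. A prediction is an *error* if it is adjacent to the true label.

**Theorem 6.3.** (a) *If $\dim\mathscr F\leqslant d$ and $m\geqslant d\geqslant1$, some randomized rule using $m-1$ examples errs with probability at most $(d/m)\log(emr^2/d)$. In particular, $O(d\log r)$ examples suffice for any fixed error probability.*

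(b) *Let $G$ be the balanced complete bipartite graph on $r$ vertices, with $r$ large. For each $d\geqslant1$ there are a distribution and a class with $\dim\mathscr F\leqslant d$ such that, for every sample of size at most $d(\log r)^{1+c}$, some member of $\mathscr F$ makes no error on the sample and has error probability at least $1/2$.*

**Proof of Theorem 6.1.** Take a finite family that is separated in $L_1(P)$ at the stated scale, and round all values to nearest points of $V$. Rounding moves each value by at most $\gamma$. So a P-cube of the rounded family witnesses shattering, and the rounded family has dimension at most $d$.

Where two rounded values are nonadjacent, the original values are within $(\alpha+2)\gamma$ of each other. Hence any two rounded functions are adjacent on a set of probability more than $\varepsilon$. By the law of large numbers, their restrictions to some finite sample are distinct and form an $\varepsilon$-clique. Apply Theorem 1.1. □

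**Proof of Theorem 6.2.** Divide $r$ points into two nearly equal groups. Let distinct points have distance $2\gamma$ within a group and $4\lambda\gamma$ across groups. Balls of radius $\gamma$ are singletons, and only the cross pairs have distance more than $\alpha\gamma$. Thus $\mathrm{DIM}_{\alpha,\gamma}$ equals $\dim$ for the complete bipartite graph. Under the uniform distribution on coordinates, the members of a $\frac13$-clique are at distance more than $\lambda\gamma$. Apply Theorem 1.2. □

**Proof of Theorem 6.3.** For (a), insert the test point at a uniformly random position among the examples, and consider the restriction of $\mathscr F$ to the resulting sequence. At each position, let $F'$ be the set of continuations of the labels seen so far, and predict a vertex $v$ that maximizes $s(F'_v)$.

By Lemma 3.1(a), each error at least halves $s$. So there are at most $d\log(emr^2/d)$ errors along the whole sequence. The sequence is independent of the position of the test point, which gives the bound.

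For (b), take the family $F_0^d$ of Section 4 with $q=2$, and the uniform distribution on its $nd\geqslant2d(\log r)^{1+c}$ coordinates. Every assignment of sides to the coordinates occurs in this family. Choose the member that lies on the side of the target at the sampled coordinates and on the opposite side elsewhere. □

## 7. Conclusions

Away from the critical value of $\varepsilon$, large induced complete multipartite graphs are the only obstruction to a polynomial packing bound in a hereditary class. We have not treated the critical value itself, and we have not optimized the constants $C$ and $c$. The classes of Theorem 6.2 have small dimension at the prescribed scale $\gamma$ only, so they do not rule out bounds that use the dimension at all coarser scales.

The best exponent of $\log r$ in (1) remains undetermined: it lies between $1.37$ and $2$. Lemma 5.2 ties this question to communication complexity in both directions. Addressing schemes of length $N^{1/2+o(1)}$ over a fixed field of odd order would show that the exponent 2 is optimal. Conversely, a bound $\log M(G,1,1/2)=O((\log r)^\beta)$ for all graphs would force $\ell=\Omega(N^{1/\beta}/\log N)$ for such schemes. For $\beta<2$, this would improve the $\Omega(\sqrt N)$ lower bound of [7] for these linear protocols.
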